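\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Polylogarithmic Time Sequential Calibration by\\ Bayesian Averaging over All Binnings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we study the calibration of classifier scores by Bayesian averaging over all histogram binnings, which removes the need to choose the number and the locations of the bins. The same average defines the product partition model of Bayesian changepoint analysis. Its standard computation takes quadratic time, and has to be repeated when a sample arrives out of order. We show that any interval of samples, whatever its labels, has a summary of polylogarithmic size, and that the summaries of adjacent intervals can be merged. For any fixed number of classes, we obtain a deterministic algorithm that inserts a sample, deletes a sample, or returns a calibrated probability in worst case time polylogarithmic in $N/\epsilon$. Here, $N$ is the sample size and $\epsilon$ is the relative error from the exact average. The result extends to exponential families of fixed dimension under a regularity condition on the prior. It also gives a nearly linear time batch algorithm, and Bayesian online changepoint filtering to any relative accuracy with polylogarithmic time per sample and polylogarithmic memory.
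\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
A classifier usually outputs scores, whereas a decision maker needs probabilities. Calibration learns the mapping between the two from labeled samples. When the samples keep arriving, the mapping has to be revised after each of them. A new score may fall anywhere among the old ones, so an algorithm that scans the sorted scores cannot simply resume where it stopped.

\subsection{Calibration by Averaging over Binnings}
Histogram binning cuts the sorted scores into intervals and reports the class frequencies of each interval \cite{zadrozny}. Its quality depends on the cuts. Averaging over Bayesian binnings (ABB) \cite{abb} puts a prior on all $2^{N-1}$ choices and averages their predictions under the posterior. It thus adapts the resolution to the data without committing to a single binning.

If the scores are read as times, the cuts become changepoints and ABB becomes a product partition model \cite{barry}. Hence, an algorithm for this calibrator is also an algorithm for Bayesian changepoint inference.

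\subsection{Literature Review}

\subsubsection{Sequential Calibration}
Gokcesu and Gokcesu \cite{gokcesu} ask for calibrators that are regularized, flexible, and cheap both to fit and to update. They point to the choice of bins as the weakness of binning, and to the quadratic cost as the weakness of ABB. For linear losses, they show that a threshold is an optimal monotone mapping. They maintain it in $O(\log N)$ time by recursively merging constant size summaries of adjacent sets. Tatti \cite{tatti} maintains the ROC convex hull, which determines the isotonic calibrator, in $O(\log^2N)$ time. Both works track a single optimal solution.

\subsubsection{Exact Averaging}
The sum over all binnings can be found by dynamic programming in $O(N^2)$ time \cite{fearnhead,abb}. For samples that arrive in order, this is the online changepoint filter of \cite{adams,liu}, whose memory and time per sample grow linearly. Recent exact methods, such as \cite{solari}, also rely on dynamic programming. Chains with finitely many hidden states can be updated in logarithmic time \cite{delcher}, at a cost polynomial in the number of states. Here, the hidden state is a continuous parameter, whose posterior has width about $N^{-1/2}$ in a long bin. A grid that resolves it everywhere has polynomially many states.

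\subsubsection{Faster Approximations}
One way to lower the cost is to change the prior, so that it covers a few binnings \cite{bbq} or favors dyadic cuts \cite{willems,veness}. The result is a different average. Another way is to truncate or resample the candidate changepoints \cite{adams,liu}, or to combine similar ones \cite{wilson}. To our knowledge, no such method is known to achieve both polylogarithmic cost and a prescribed relative error on every sequence, even for ordered arrivals.

\subsection{Contributions}
We show that the full average over all binnings admits a recursive merger with summaries of polylogarithmic size. Consequently, it can be maintained under insertions and deletions in any order, in polylogarithmic worst case time (Theorem~\ref{thm:main}). We make no stochastic assumption on the data, and the cost depends on the accuracy only through $\log(1/\epsilon)$. As special cases, the batch problem takes nearly linear time, and the online changepoint filter needs only polylogarithmic memory (Corollary~\ref{cor:stream}).

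The main step is structural (Theorem~\ref{thm:span}). An interval may have linearly many candidates for its first bin that are too probable to discard. We show that the likelihood functions of these candidates always lie close to a space of polylogarithmic dimension.

We borrow several tools. The merger scheme follows \cite{gokcesu}. Lemma~\ref{lem:monotone} is a Bayesian form of the splitting inequality behind the pruning rule of \cite{killick}. The basis exchange in Theorem~\ref{thm:span} is the barycentric spanner construction of \cite{awerbuch}. Piecewise polynomial approximation of exponentials goes back to fast Laplace transforms \cite{rokhlin}, and moment preserving reduction of a positive measure is known as recombination \cite{litterer}.

\section{Averaging over All Binnings is a Composition of Kernels}

\subsection{Problem Definition}
At any time, we have at most $N\ge2$ samples, including the one being queried.
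\begin{enumerate}
\item Each sample has a score $x$ and a label $y\in\{1,\ldots,K\}$. Samples with the same score form an \emph{item}. An \emph{interval} is a nonempty set of items that are consecutive in score order.
\item The gap between adjacent scores $x<x'$ is a cut with prior odds $\omega(x,x')$, independently of the other gaps. The cuts divide the items into intervals, called \emph{bins}.
\item Each bin has its own parameter $\theta\in\Theta\subseteq\mathbb{R}^D$, drawn independently from a prior $\pi$. For classification, $D=K$ and $\theta$ holds the logarithms of the class probabilities.
\item Each interval $A$ has a statistic $u(A)$, which is a sum over its samples. For classification, it is the vector of class counts. The likelihood and the marginal likelihood of $A$ as a single bin are
\[
f_A(\theta)=e^{\ip{u(A)}{\theta}},\qquad \Lambda(A)=\E_{\theta\sim\pi}f_A(\theta).
\]
\end{enumerate}

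\begin{definition}\label{def:problem}
The weight of a binning of $A$ is the product of $\omega$ over its cuts and of $\Lambda$ over its bins. The \emph{evidence} $Z(A)$ is the total weight of all binnings of $A$. Let $Z_{x,y}$ be the evidence of the whole data set after adding the sample $(x,y)$. The calibrated probability of the class $y$ at the score $x$ is
\[
C(y\mid x)=\frac{Z_{x,y}}{\sum_{y'=1}^K Z_{x,y'}}.
\]
\end{definition}

The normalization of the prior on the cuts does not depend on the labels, so $C$ is the Bayesian predictive distribution. At an observed score $x$, it is the posterior average of the smoothed class frequencies in the bin of $x$, which is the ABB estimate.

We treat $D$ as a constant and make the following assumption.

\begin{assumption}\label{ass:main}
We know a number $\kappa\ge\max\{8,N\}$ such that, for every gap and every interval $A$ that occur,
\[
\omega\ge1/\kappa,\qquad u(A)\in\mathbb{Z}^D,\qquad \|u(A)\|_2\le\kappa,\qquad \sup_{\theta\in\Theta}f_A(\theta)\le\kappa\Lambda(A)<\infty.
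\]
\end{assumption}

Only $\log\kappa$ enters the running time. The condition on $\omega$ holds with $\log\kappa=O(\log N)$ whenever each cut has prior probability at least $N^{-O(1)}$. One example is a constant cut probability. Another is a Poisson process of cuts with rate $\nu\ge1$ on scores in $[0,1]$ with $O(\log N)$ fractional bits, where $\omega=e^{\nu(x'-x)}-1$. For classification, the remaining conditions do not restrict the data.

\begin{lemma}\label{lem:dirichlet}
For any fixed Dirichlet prior, the conditions on $u$ and $f$ hold for all label sequences with $\kappa=N^{O(1)}$.
\end{lemma}
\begin{proof}
The counts are integers and $\|u(A)\|_2\le N$. Fix a vector $r$ of class probabilities. Consider the vectors $(1-1/N)r+r'/N$, where $r'$ is a probability vector with all entries at least $1/(2K)$. Each has likelihood at least $(1-1/N)^N\ge1/4$ times that of $r$. They fill a volume of at least $N^{-O(1)}$ in the simplex. Their entries are at least $1/(2KN)$, so the prior density on them is at least $N^{-O(1)}$. Integrating over them proves the claim.
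\end{proof}

\subsection{Extension to Exponential Families}
Our analysis uses only Assumption~\ref{ass:main}. An exponential family takes the above form once we append the sample count to $u$, append the negative log normalizer to $\theta$, and drop the factors that do not depend on $\theta$. Statistics of fixed precision are scaled to integers. The condition on $f$ holds, for example, in the following cases.
\begin{itemize}
\item For unit variance Gaussian observations with $|y|\le Y$ and a $\mathcal N(0,\tau^2)$ prior on the mean, direct integration gives $\sup f_A/\Lambda(A)\le\sqrt{1+N\tau^2}\,e^{Y^2/(2\tau^2)}$.
\item For Poisson counts $y\le Y$ with a unit exponential prior on the rate, $n$ samples with sum $s$ have $\Lambda=s!/(n+1)^{s+1}$ and $\sup f=(s/(en))^s$. The ratio is at most $(N+1)e^Y$.
\item Suppose that, in some parametrization, the prior lives on a box whose sides and density are at least $N^{-O(1)}$, and the log likelihood of each sample is $N^{O(1)}$-Lipschitz there. Integrating over a small neighborhood of any parameter bounds the ratio by $N^{O(1)}$.
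\end{itemize}

\subsection{Iterative Approach: Batch Computation in $O(N^2)$}
Let $(i,j]$ denote the items $i+1,\ldots,j$, and let $\omega_i$ be the odds of a cut after the item $i$. Conditioning on the last cut gives the standard recursion
\[
Z((0,j])=\Lambda((0,j])+\sum_{i=1}^{j-1}Z((0,i])\,\omega_i\,\Lambda((i,j]).
\]
It has quadratically many terms, and an insertion near the middle changes a constant fraction of them.

\subsection{Composition of Adjacent Intervals}
The first and the last bins of an interval may continue into its neighbors. We therefore leave their parameters unintegrated.

\begin{definition}
The \emph{kernel} $T_A(\theta,\theta')$ is the total weight of the binnings of $A$ with at least one cut, where the factor $\Lambda(P)$ of the first bin $P$ is replaced by $f_P(\theta)$, and the factor $\Lambda(S)$ of the last bin $S$ is replaced by $f_S(\theta')$.
\end{definition}

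All expectations below are over independent draws from $\pi$. We have
\begin{equation}\label{eq:Z}
Z(A)=\Lambda(A)+\E_{\theta,\theta'}T_A(\theta,\theta').
\end{equation}
Let $G_A(\theta)=f_A(\theta)+\E_{\vartheta}T_A(\theta,\vartheta)$ and $G'_A(\theta')=f_A(\theta')+\E_{\vartheta}T_A(\vartheta,\theta')$. Applying Assumption~\ref{ass:main} to each binning gives
\begin{equation}\label{eq:bounds}
f_A,\;G_A,\;G'_A\le\kappa Z(A),\qquad T_A\le\kappa^2Z(A).
\end{equation}

\begin{lemma}\label{lem:compose}
Let $A$ consist of $A_0$ followed by $A_1$, and let $\omega$ be the odds of a cut between them. Then,
\begin{align}
T_A(\theta,\theta')={}&\omega\,G_{A_0}(\theta)G'_{A_1}(\theta')+f_{A_0}(\theta)T_{A_1}(\theta,\theta')\nonumber\\
&+T_{A_0}(\theta,\theta')f_{A_1}(\theta')+\E_\vartheta\big[T_{A_0}(\theta,\vartheta)T_{A_1}(\vartheta,\theta')\big].\label{eq:compose}
\end{align}
Moreover,
\begin{equation}\label{eq:product}
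\omega Z(A_0)Z(A_1)\le Z(A)\le2\kappa^2\omega Z(A_0)Z(A_1).
\end{equation}
\end{lemma}
\begin{proof}
The first term of \eqref{eq:compose} collects the binnings that cut the middle gap. The others collect those that do not, according to whether their cuts lie only in $A_1$, only in $A_0$, or in both.

The binnings that cut the middle gap have total weight $\omega Z(A_0)Z(A_1)$. Every other binning arises from a unique pair of binnings of $A_0$ and $A_1$, by joining the last bin $S$ of the former to the first bin $P$ of the latter. Since $\Lambda(S\cup P)=\E[f_Sf_P]\le\kappa\Lambda(S)\Lambda(P)$, their total weight is at most $\kappa Z(A_0)Z(A_1)$. Finally, $\omega+\kappa\le2\kappa^2\omega$.
\end{proof}

Next, we show that the kernels are compressible.

\section{Likelihoods of the Probable First Bins Nearly Span a Small Space}

A \emph{prefix} of $A$ is an initial subinterval other than $A$ itself, and a \emph{suffix} is defined symmetrically. Let $\omega_P$ be the odds of a cut right after the prefix $P$. Given only the samples of $A$, the posterior probability that $P$ is the first bin is
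\[
q_A(P)=\frac{\Lambda(P)\,\omega_P\,Z(A\setminus P)}{Z(A)}.
\]
Similarly, $q_A(S)$ is the probability that the suffix $S$ is the last bin. All results of this section hold for suffixes by symmetry.

\subsection{Near Monotonicity of the Normalized Likelihoods}
The following lemma says that a parameter which fits a prefix badly also fits every longer probable prefix badly.

\begin{lemma}\label{lem:monotone}
For prefixes $P\subsetneq P'$ of $A$ and every $\theta\in\Theta$,
\[
\frac{f_{P'}(\theta)}{\Lambda(P')}\le\frac{\kappa^2}{q_A(P')}\cdot\frac{f_P(\theta)}{\Lambda(P)}.
\]
\end{lemma}
\begin{proof}
Let $V=P'\setminus P$. The binnings whose first two bins are $P$ and $V$ give
\[
Z(A)\ge\Lambda(P)\,\omega_P\,\Lambda(V)\,\omega_{P'}Z(A\setminus P').
\]
Since $\omega_P\ge1/\kappa$, we get $\Lambda(P)\Lambda(V)\le\kappa\Lambda(P')/q_A(P')$. Combining this with $f_{P'}=f_Pf_V\le\kappa\Lambda(V)f_P$ proves the claim.
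\end{proof}

\subsection{Construction of the Features}

\begin{theorem}\label{thm:span}
Let $P_1\subsetneq\cdots\subsetneq P_m$ be prefixes of $A$ with $q_A(P_i)\ge\kappa^2e^{-\lambda}$ for all $i$. Let
\begin{equation}\label{eq:F}
p=\lceil45D\lambda\rceil,\qquad F=\big\lceil1+D+D^2\log_2\kappa\big\rceil\binom{p+D}{D}.
\end{equation}
From the values $u(P_i)$ and $\Lambda(P_i)$, we can compute in $O(mF)$ operations feature vectors $\phi(P_i)\in\mathbb{R}^F$ with the following property. For every $\theta\in\Theta$, there is a vector $g(\theta)\in\mathbb{R}^F$ such that
\[
\big|f_{P_i}(\theta)-\ip{\phi(P_i)}{g(\theta)}\big|\le e^{-\lambda}\Lambda(P_i),\qquad i=1,\ldots,m.
\]
\end{theorem}
\begin{proof}
Write $u_i=u(P_i)$ and $z_i(\theta)=\log\Lambda(P_i)-\ip{u_i}{\theta}$. Since $q_A\le1$, we have $\lambda\ge2\log\kappa$. Assumption~\ref{ass:main} and Lemma~\ref{lem:monotone} give, for every $\theta$,
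\begin{equation}\label{eq:z}
z_i(\theta)\ge-\lambda,\qquad z_i(\theta)\le z_j(\theta)+\lambda\quad\text{for }i\le j.
\end{equation}
As $\Lambda(P_m)$ is an average of $f_{P_m}$, some $\theta^*$ has $z_m(\theta^*)\le0$. Hence, $|z_i(\theta^*)|\le\lambda$ for all $i$.

\emph{Groups.} We scan $u_1,\ldots,u_m$ while keeping a linearly independent set of scanned vectors, called the basis. It is initially empty. If $u_i$ is a combination of the basis with coefficients in $[-2,2]$, then $i$ joins the current group. Otherwise, we change the basis and start a new group with $i$. If $u_i$ is outside the span, we add it to the basis. If it is inside, it replaces a basis vector whose coefficient exceeds $2$ in magnitude.

There are at most $D$ additions. Each replacement more than doubles the volume of the parallelepiped spanned by the basis. This volume is at most $\kappa^D$. It is also at least $1$, because its square is a positive integer Gram determinant. Thus, there are at most $D\log_2\kappa$ replacements for each size of the basis, and at most $1+D+D^2\log_2\kappa$ groups.

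\emph{Features.} Fix a group. Let $a$ be its first index, and let $J\subseteq\{1,\ldots,a\}$ index its basis. Each member $i$ has $u_i=\sum_{k\in J}c_{ik}u_k$ with $|c_{ik}|\le2$. Therefore,
\begin{equation}\label{eq:factor}
f_{P_i}(\theta)=\Gamma_i\exp\Big(-\sum_{k\in J}c_{ik}z_k(\theta)\Big),\qquad \Gamma_i=\prod_{k\in J}\Lambda(P_k)^{c_{ik}}.
\end{equation}
Evaluating \eqref{eq:factor} at $\theta^*$ shows that $\Gamma_i\le e^{(2D+1)\lambda}\Lambda(P_i)$.

The group receives one feature for each monomial of degree at most $p$ in $|J|$ variables. On a member $i$, the feature equals $\Gamma_i$ times the monomial evaluated at $(c_{ik})_{k\in J}$. Outside the group, it equals zero. There are at most $F$ features in total.

\emph{Approximation.} Fix $\theta$. We choose the coordinates of $g(\theta)$ separately for each group.

If $z_a(\theta)>2\lambda$, then \eqref{eq:z} gives $z_i(\theta)>\lambda$ for all members $i$. This means $f_{P_i}(\theta)<e^{-\lambda}\Lambda(P_i)$, so we set the coordinates to zero.

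Otherwise, \eqref{eq:z} gives $|z_k(\theta)|\le3\lambda$ for all $k\in J$. The exponent in \eqref{eq:factor} then has magnitude at most $X=6D\lambda$. We replace the exponential by its Taylor polynomial of degree $p$. The result is a linear combination of the features, whose coefficients depend on $\theta$ but not on $i$. Since $p\ge e^2X$, the error is at most
\[
\Gamma_i\sum_{n>p}\Big(\frac{eX}{n}\Big)^n\le\Gamma_ie^{-p}\le e^{-\lambda}\Lambda(P_i),
\]
which completes the proof.
\end{proof}

Our algorithm computes only the features. It never needs $g(\theta)$, $\theta^*$ or the probabilities $q_A$.

\section{Efficient Recursive Merger}

Fix $\epsilon\in(0,1/2]$. Let $H\ge1$ bound the depth of the mergers; we will take $H=O(\log N)$. We set
\begin{equation}\label{eq:parameters}
\eta=\epsilon\kappa^{-4H},\qquad\gamma=\eta/\kappa^3,\qquad\lambda=\log(\kappa^2\gamma^{-H}),
\end{equation}
and take $F$ from \eqref{eq:F}. Note that $e^{-\lambda}\le\eta$.

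\begin{definition}
A \emph{summary} $\B$ of an interval $A$ stores $u(A)$, the number of items, the smallest and the largest scores, and a list of triples $(P,S,w)$. In each triple, $P$ is a prefix, $S$ is a suffix and $w>0$ is a weight. A prefix or suffix is stored as its statistic and its number of items. The \emph{mass} of a triple is $w\Lambda(P)\Lambda(S)$. The summary represents
\[
\widehat T_A(\theta,\theta')=\sum_{(P,S,w)}wf_P(\theta)f_S(\theta'),\qquad
\widehat Z(A)=\Lambda(A)+\sum_{(P,S,w)}w\Lambda(P)\Lambda(S).
\]
\end{definition}

\subsection{Batch Computation}\label{sec:merge}
A single item has $T_A=0$, so its list is empty. Larger intervals are summarized from the bottom up, along a balanced binary tree. Let $\B_0,\B_1$ summarize adjacent intervals $A_0,A_1$, with the odds $\omega$ between them. We merge them into a summary of $A=A_0\cup A_1$ as follows.

\begin{enumerate}
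\item \emph{Compose.} Create the triple $(A_0,A_1,\omega)$. For each $(P,S,w)\in\B_0$, create
\[
\big(P,\;A_1,\;\omega w\Lambda(S)\big)\quad\text{and}\quad\big(P,\;S\cup A_1,\;w\big).
\]
For each $(P',S',w')\in\B_1$, create
\[
\big(A_0,\;S',\;\omega w'\Lambda(P')\big)\quad\text{and}\quad\big(A_0\cup P',\;S',\;w'\big).
\]
For each pair of such triples from $\B_0$ and $\B_1$, create
\[
\Big(P,\;S',\;ww'\big[\Lambda(S\cup P')+\omega\Lambda(S)\Lambda(P')\big]\Big).
\]
Combine the triples that have the same prefix and the same suffix by adding their weights. Let $\widetilde Z$ be $\Lambda(A)$ plus the total mass.

\item \emph{Prune.} Delete the triples whose mass is less than $\eta\widetilde Z/\kappa^2$.

\item \emph{Recombine.} Construct the features of Theorem~\ref{thm:span} for the remaining prefixes ($\phi$) and for the remaining suffixes ($\phi'$). Replace the weights by nonnegative weights, at most $F^2+1$ of them nonzero, that preserve both
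\begin{equation}\label{eq:moments}
\sum_{(P,S,w)}w\,\phi(P)\phi'(S)^{\top}\qquad\text{and}\qquad\sum_{(P,S,w)}w\Lambda(P)\Lambda(S).
\end{equation}
Delete the triples of zero weight.
\end{enumerate}

The last step is Carath\'eodory's reduction. There are $F^2+1$ linear constraints in \eqref{eq:moments}. On any $F^2+2$ triples of positive weight, Gaussian elimination finds a nonzero direction that preserves them. This direction has a negative entry, since it preserves the total mass. We move along it until a weight vanishes, and repeat.

\subsection{Sequential Update}\label{sec:update}
We keep the items at the leaves of an AVL tree, with a summary at every node.
\begin{enumerate}
\item To insert or delete a sample, we change, create or remove its leaf and rebalance the tree. We then redo the merger, from the bottom up, at every node whose subtree has changed.
\item To estimate $Z(A)$ for an interval $A$, we write $A$ as a union of $O(\log N)$ nodes, merge their summaries from left to right, and return $\widehat Z(A)$.
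\item To estimate $C(\cdot\mid x)$, we insert $(x,y)$, read $\widehat Z$ at the root and delete $(x,y)$, for each class $y$. We then normalize the $K$ values.
\end{enumerate}
All summaries built in this way have depth at most some $H=O(\log N)$.

\subsection{Working Example}
Take binary labels, written as $0$ and $1$, with the uniform prior and $\omega=1$. A bin with $a$ zeros and $b$ ones has $\Lambda=a!\,b!/(a+b+1)!$. Let $A_0$ have the labels $00$ and $A_1$ have the labels $11$. Their lists are $\{(0,0,1)\}$ and $\{(1,1,1)\}$. The first step produces the following triples.
\[
\begin{array}{c|cccccc}
P&00&0&0&00&001&0\\
S&11&11&011&1&1&1\\
w&1&1/2&1&1/2&1&5/12\\\hline
\text{mass}&1/9&1/12&1/24&1/12&1/24&5/48
\end{array}
\]
The last column accounts for both $0|01|1$ and $0|0|1|1$. Adding $\Lambda(0011)=1/30$ to the masses gives $359/720$, which is the total weight of the eight binnings. Without the other two steps, the lists would grow quadratically with the length of the interval.

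\subsection{Accuracy Analysis}
After recombination, the mass of a triple is no longer proportional to its posterior probability, since it also stands for the deleted triples. However, Theorem~\ref{thm:span} needs a lower bound on the true probabilities. We therefore prove such a bound together with the error bound.

\begin{lemma}\label{lem:invariant}
A summary of $A$ built by mergers of depth at most $h\le H$ has at most $F^2+1$ triples, and satisfies the following.
\begin{enumerate}
\item[(i)] $\sup_{\theta,\theta'}|\widehat T_A-T_A|\le\kappa^{4h}\eta Z(A)$.
\item[(ii)] Every triple $(P,S,w)$ has $q_A(P)\ge\gamma^h$ and $q_A(S)\ge\gamma^h$.
\end{enumerate}
In particular, $|\widehat Z(A)-Z(A)|\le\epsilon Z(A)$.
\end{lemma}
\begin{proof}
The size bound holds by construction. The last claim follows from (i), \eqref{eq:Z} and \eqref{eq:parameters}. We prove (i) and (ii) by induction on $h$. A single item is represented exactly. Consider a merger of depth at most $h$, where $h\ge1$, and write
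\[
Z=Z(A),\quad Z_0=Z(A_0),\quad Z_1=Z(A_1),\quad \delta=\kappa^{4(h-1)}\eta\le1.
\]

\emph{Composition.} The list of the first step represents exactly the right side of \eqref{eq:compose}, with $\widehat T_{A_0},\widehat T_{A_1}$ in place of $T_{A_0},T_{A_1}$, including inside $G$ and $G'$. By \eqref{eq:bounds} and the induction hypothesis, the errors in the four terms are at most $Z_0Z_1$ times
\[
3\kappa\delta\omega,\qquad\kappa\delta,\qquad\kappa\delta,\qquad3\kappa^2\delta,
\]
respectively. By \eqref{eq:product}, we have $\omega Z_0Z_1\le Z$ and $Z_0Z_1\le\kappa Z$. The total error is thus at most
\[
(3\kappa+2\kappa^2+3\kappa^3)\delta Z\le4\kappa^3\delta Z.
\]
Since $4\kappa^3\delta\le\epsilon\le1/2$, it follows from \eqref{eq:Z} that $Z/2\le\widetilde Z\le2Z$.

\emph{Pruning.} There are at most $N^2\le\kappa^2$ triples, so the deleted mass is at most $\eta\widetilde Z\le2\eta Z$. A triple contributes at most $\kappa^2$ times its mass to the kernel. Hence, the kernel changes by at most $2\kappa^2\eta Z$.

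\emph{Probabilities of the survivors.} Each surviving triple has mass at least $\eta Z/(2\kappa^2)$. Its prefix $P$ is of one of three kinds.
\begin{itemize}
\item $P$ is a prefix listed in $\B_0$. By \eqref{eq:product}, we have $Z(A\setminus P)\ge\omega Z(A_0\setminus P)Z_1$ and $Z\le2\kappa^2\omega Z_0Z_1$. Hence,
\[
q_A(P)\ge\frac{q_{A_0}(P)}{2\kappa^2}\ge\gamma^h.
\]
\item $P=A_0$. Before pruning, the triples with this prefix have total mass $\omega\Lambda(A_0)\widehat Z(A_1)\le2q_A(P)Z$. Hence, $q_A(P)\ge\eta/(4\kappa^2)\ge\gamma^h$.
\item $P=A_0\cup P'$, where $P'$ is a prefix listed in $\B_1$. Before pruning, the triples with this prefix have total mass
\[
\Lambda(P)\sum_{(P',S',w')\in\B_1}w'\Lambda(S')\;\le\;\frac{\Lambda(P)}{\Lambda(P')}\,2Z_1\;=\;2Z\,\frac{q_A(P)}{q_{A_1}(P')},
\]
where $P'$ is held fixed in the sum. The equality uses $A\setminus P=A_1\setminus P'$. Hence, $q_A(P)\ge q_{A_1}(P')\,\eta/(4\kappa^2)\ge\gamma^h$.
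\end{itemize}
The suffixes are handled symmetrically. Recombination introduces no new prefix or suffix, so (ii) holds.

\emph{Recombination.} Since $\gamma^h\ge\gamma^H=\kappa^2e^{-\lambda}$, Theorem~\ref{thm:span} applies to the prefixes and to the suffixes that survive pruning. Let $g$ and $g'$ be the corresponding coefficient vectors. As $e^{-\lambda}\le\eta$, each such triple satisfies
\[
\big|f_P(\theta)f_S(\theta')-\ip{\phi(P)}{g(\theta)}\ip{\phi'(S)}{g'(\theta')}\big|\le(2\kappa\eta+\eta^2)\Lambda(P)\Lambda(S)\le3\kappa\eta\,\Lambda(P)\Lambda(S).
\]
By \eqref{eq:moments}, the weighted sum of the approximating products is the same before and after recombination. Both lists have nonnegative weights and the same total mass, which is at most $2Z$. Thus, the kernel changes by at most $12\kappa\eta Z\le2\kappa^2\eta Z$.

The three errors add up to at most $(4\kappa^3\delta+4\kappa^2\eta)Z\le\kappa^{4h}\eta Z$, because $\kappa\ge8$. This proves (i).
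\end{proof}

Each summary is computed from the current summaries of its children. Therefore, the error does not grow with the number of updates.

\subsection{Complexity Analysis}
We first count arithmetic operations, comparisons, and evaluations of $\exp$, $\log$, $\omega$ and $\Lambda$, as is usual for the quadratic recursion.

\begin{lemma}\label{lem:cost}
The size of a summary and the cost of a merger are both $(\log(\kappa/\epsilon))^{O(D)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:parameters}, $\lambda=O(H^2\log\kappa+H\log(1/\epsilon))=O(\log^3(\kappa/\epsilon))$. Hence, $F=O(\log^{3D+1}(\kappa/\epsilon))$. A summary has $O(F^2)$ triples, so composition creates $O(F^4)$ triples. Each Gaussian elimination takes $O(F^6)$ operations and removes at least one of them. The remaining work, including the sorting and the features, is within the resulting bound $O(F^{10})$.
\end{proof}

The next lemma shows that these operations do not hide long numbers.

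\begin{lemma}\label{lem:bits}
Suppose that $\log\omega$ and $\log\Lambda$ have magnitude at most $\kappa^{O(1)}$, and can be computed to $b$ fractional bits in time polynomial in $b+\log\kappa$. Then, Lemmas~\ref{lem:invariant} and~\ref{lem:cost} also hold for a finite precision algorithm, with the cost counted in bit operations, after increasing $\kappa$ by a constant factor.
\end{lemma}
\begin{proof}
We store the weights in floating point form, for which exponents of polylogarithmic length suffice. Composition adds and multiplies only positive numbers, so polylogarithmically many bits give relative error $\eta$.

The groups and the rational coefficients $c_{ik}$ are computed exactly. The normalized features $\phi(P)/\Lambda(P)$ have entries of magnitude at most $2^pe^{(2D+1)\lambda}$. Within a group, the coordinates of $g(\theta)$ are either zero or Taylor coefficients whose absolute sum is at most $\exp(\sum_{k\in J}|z_k(\theta)|)\le e^{3D\lambda}$. Hence, rounding the normalized features to absolute accuracy $e^{-(3D+1)\lambda}$ at most doubles the error in Theorem~\ref{thm:span}, and leaves numbers of $O(\lambda)$ bits.

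After division by $\widetilde Z$, the surviving masses lie in $[\eta/\kappa^2,1]$. We round them to relative accuracy $\eta$. In these normalized variables, recombination asks for a basic feasible solution of a rational linear system of polylogarithmic size. Linear programming finds one exactly in polynomial time. We convert it back to weights with relative accuracy $\eta$.

These roundings add $O(\kappa^2\eta Z)$ to the error of a merger, and change the probability bounds by constant factors. The inequalities in the proof of Lemma~\ref{lem:invariant} absorb both changes once $\kappa$ exceeds a constant.
\end{proof}

For a fixed Dirichlet prior with rational parameters, $\log\Lambda$ is a signed sum of log gamma values, so it meets the condition of Lemma~\ref{lem:bits}. We now reach the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, the deterministic algorithm of Section~\ref{sec:update} supports each of the following in worst case time $(\log(\kappa/\epsilon))^{O(D)}$:
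\begin{enumerate}
\item inserting or deleting a sample with any score;
\item computing the evidence of any interval, or the posterior probability of any given cut or bin, to relative error $\epsilon$;
\item for classification, computing all probabilities $C(\cdot\mid x)$ at any score $x$ to relative error $\epsilon$.
\end{enumerate}
In particular, take $K$ classes, a fixed Dirichlet prior and cut probabilities at least $N^{-O(1)}$. Then, the time is $(\log(N/\epsilon))^{O(K)}$ for every label sequence and every arrival order.
\end{theorem}
\begin{proof}
An update changes the subtrees of $O(\log N)$ nodes, including those affected by rotations. A summary depends only on its own subtree, because the odds of a gap depend only on its two scores. Hence, an update takes $O(\log N)$ mergers, and so does an evidence query. Lemma~\ref{lem:cost} bounds the time, and Lemma~\ref{lem:invariant} bounds the error of each evidence.

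The posterior probability of a cut is its odds times the evidences of its two sides, divided by the total evidence. The probability of a bin has the same form, with the factor $\Lambda$ of the bin and the odds of the cuts at its ends. The calibrated probabilities are given by Definition~\ref{def:problem}. Each formula combines a constant number of evidences without subtraction, so it suffices to run the algorithm with $\epsilon/8$. The last claim follows from Lemma~\ref{lem:dirichlet}.
\end{proof}

\begin{corollary}\label{cor:stream}
Under Assumption~\ref{ass:main}, the following hold to relative error $\epsilon$.
\begin{enumerate}
\item The evidence, the posterior probabilities of all cuts and, for classification, the calibrated probabilities at all observed scores can be computed in total time $N(\log(\kappa/\epsilon))^{O(D)}$.
\item Suppose the scores arrive in increasing order, as in online changepoint detection. Then, the evidence and the predictive likelihood of the next observation can be maintained with memory and worst case time per sample $(\log(\kappa/\epsilon))^{O(D)}$.
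\end{enumerate}
\end{corollary}
\begin{proof}
The first claim takes $O(N)$ operations of Theorem~\ref{thm:main}. For the second, we keep only the summaries of $O(\log N)$ consecutive intervals, whose lengths are given by the binary expansion of the current sample count. A new sample is added as a single item, and intervals of equal length are merged as in a binary counter. Another $O(\log N)$ mergers give the evidence. The predictive likelihood is a ratio of two consecutive evidences, up to known factors.
\end{proof}

\section{Conclusion}
We have shown that the Bayesian average over all binnings can be maintained in polylogarithmic time per sample, in any arrival order and to any inverse polynomial relative error. The reason is that the probable first and last bins of an interval have likelihoods of small approximate dimension, which gives mergeable summaries.

Our bounds are asymptotic. The exponents are large and grow with the dimension, and we do not claim that the algorithm is practical as stated. Assumption~\ref{ass:main} also excludes unbounded likelihoods, such as a Gaussian whose variance may approach zero. Reducing the exponents and covering such models remain open.

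\end{document}
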